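# Random perturbations can make graph cuts exponentially slow (even from the constant labeling)

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the smoothed complexity of $\alpha$-expansion on Potts models is at least $2^{n^c}$ for a constant $c>0$. Our instances have $n$ nodes, 13 labels, bounded degree, unit edge weights and node costs in $\{0,1\}$, so the algorithm stops on them within $n$ moves. Once each weight is multiplied by an independent uniform factor in $[1,2]$, it makes $2^{n^c}$ moves with high probability. No adversary sees the noise: the run starts from the constant labeling, every move is an optimal expansion, and the labels may be visited in any order. Stopping early does not approximate the output, since 99% of the nodes change label after the long wait. Predicting the output is PSPACE-hard, even with random weights. The proof builds an instance on which the algorithm measures its own noise and cancels it, using each gain in precision to pay for the computation that gives the next one.

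## 1 Introduction

Many labeling tasks in computer vision are posed as MAP inference in a Potts model. The $\alpha$-expansion method of Boykov et al. (2001) is a standard way to solve them. It sweeps through the labels, and for each label $\alpha$ it uses a minimum cut to find the best set of nodes to switch to $\alpha$. In practice, a few sweeps are usually enough.

> **Algorithm 1** ($\alpha$-expansion)
> 1. Give every node the label 0, and call this labeling $x$.
> 2. For each label $\alpha$ in turn, compute an optimal $\alpha$-expansion of $x$. Replace $x$ by it if its energy is lower.
> 3. Repeat line 2 until $x$ no longer changes.

Lang et al. (2021) explained the quality of the output using perturbations. Let $\mathcal I(\theta)$ be the set of instances obtained from $\theta$ by multiplying each edge weight by a factor in $[1,2]$. They proved that when the algorithm stops, its labeling is exactly optimal for some member of $\mathcal I(\theta)$.

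That theorem does not say *when* the algorithm stops. The usual bound divides the initial energy by the smallest possible improvement, and it says little for real-valued weights. For several other local search methods, smoothed analysis closes this gap: slow instances are fragile, and random noise destroys them. *Does $\alpha$-expansion stop quickly on a random member of $\mathcal I(\theta)$?*

There is a good reason to expect that it does. With bounded costs, an exponentially long run must consist almost entirely of exponentially small improvements. Each improvement is a signed sum of the random parameters. Tiny signed sums exist, and an adversary who sees the weights might encode them in the initial labeling. From the constant labeling, the algorithm has to reach them unaided. Yet the best known polynomial-time method designed to find small signed sums only achieves size $n^{-\Theta(\log n)}$ (Karmarkar and Karp, 1982).

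We prove that the answer is nevertheless no. In our instances, expansion moves carry out a computation. A part of the graph whose noise has been cancelled to $p$ bits can compute for $2^{\Omega(p)}$ steps on a constant amount of energy. This is enough time to solve the subset-sum problems that cancel the noise to $p+1$ bits. Repeating the cycle takes the precision from $O(\log n)$ bits to $n^{\Omega(1)}$ bits.

## 2 Preliminaries

A Potts instance $\theta$ consists of a graph $G=(V,E)$ with $n$ nodes, a set of $k$ labels, node costs $\theta_u(i)$, and edge weights $w_{uv}\ge0$. The energy of a labeling $x$ is
$$\langle\theta,x\rangle=\sum_{u\in V}\theta_u(x(u))+\sum_{uv\in E}w_{uv}\,\mathbb I[x(u)\ne x(v)].$$

A *unit instance* has all weights equal to 1 and all node costs in $\{0,1\}$. A *random perturbation* of it replaces the weights by independent uniform samples from $[1,2]$. It also adds to every node cost an independent sample from an arbitrary fixed distribution on $[0,1]$.

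Two cases are of interest. With no node noise, we get a uniformly random member of $\mathcal I(\theta)$. With uniform node noise, dividing by two gives the usual smoothed model, in which all parameters lie in $[0,1]$ and have density at most 2.

### 2.1 Expansion

An $\alpha$-expansion of $x$ is obtained by changing the labels of any set of nodes to $\alpha$. A *step* of Algorithm 1 treats one label. A *sweep* treats every label once, and a *move* is a step that changes $x$.

A *run* may order the labels differently in each sweep and may break ties arbitrarily. After every step, the current labeling is an optimal $\alpha$-expansion of the previous one.

## 3 Related work

### 3.1 Certified algorithms

The theorem of Lang et al. (2021) places $\alpha$-expansion among the certified algorithms of Makarychev and Makarychev (2020), which return an exact solution of a nearby instance. We use the same set of perturbations, but draw one at random and study the running time.

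### 3.2 Smoothed upper bounds

Following Spielman and Teng (2004), polynomial smoothed bounds were proved for 2-Opt (Englert et al., 2014) and $k$-means (Arthur et al., 2011). For single-node moves in Max-Cut, the bound is polynomial on graphs of logarithmic degree (Elsässer and Tscheuschner, 2011) and quasi-polynomial on all graphs (Etscheid and Röglin, 2017). Giannakopoulos et al. (2022) give a general framework that covers Max-$k$-Cut at logarithmic degree. Our result rules out even a quasi-polynomial bound for expansion moves at constant degree.

### 3.3 Smoothed lower bounds

The closest earlier result is due to Michel and Scott (2023). They prove a smoothed lower bound of $2^{\Omega(\sqrt n)}$ for Max-Cut with moves of up to three nodes, which already shows that random weights can support exponentially many tiny improvements. Their bound concerns the longest execution, so the start and the moves may depend on the weights. In our setting the start is fixed and the algorithm chooses its own moves.

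Christ and Yannakakis (2023) prove smoothed lower bounds for policy iteration, whose objective is not linear in the perturbed transition probabilities.

### 3.4 Techniques we borrow

Simulating circuits by local search, and deducing PSPACE-hardness, goes back to Papadimitriou et al. (1990) and Schäffer and Yannakakis (1991). Their constructions use weights that span an exponential range, which we do not have.

Lueker (1998) showed that random subset sums are exponentially dense. Lemma 1 uses the staged cancellation of Karmarkar and Karp (1982), Blum et al. (2003) and Wagner (2002). Our measuring procedure is the double-and-subtract loop of a cyclic analog-to-digital converter.

## 4 Noise can make expansion exponentially slow

Theorem 1 is the running-time bound. It follows from Theorem 2, which says that the algorithm can be made to iterate any circuit exponentially many times.

**Theorem 1.** *There is a constant $c>0$ such that, for infinitely many $n$, some unit instance with $n$ nodes, 13 labels and maximum degree 19 has the following property. With probability at least $1-2^{-n^c}$ over a random perturbation, every run of Algorithm 1 makes at least $2^{n^c}$ moves. Moreover, each labeling reached in the first $2^{n^c}$ moves differs from the output on at least 99% of the nodes.*

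Without the perturbation, the energy is a nonnegative integer that starts at or below $n$, so there are at most $n$ moves. The slowness is therefore caused by the noise.

**Theorem 2.** *Given a Boolean circuit $\Phi:\{0,1\}^s\to\{0,1\}^s$ and an integer $b\ge1$ in unary, one can construct in polynomial time a unit instance with 13 labels and maximum degree 19, a set $U$ containing at least 99% of its nodes, and two labels "yes" and "no". With probability at least $1-2^{-b}$ over a random perturbation, every run of Algorithm 1 satisfies the following.*

1. *It makes at least $2^b$ moves, and no node of $U$ is labeled "yes" during the first $2^b$ of them.*
2. *It ends with all of $U$ labeled "yes" if the first bit of the iterate $\Phi^{2^b}(0)$ is 1, and with all of $U$ labeled "no" otherwise.*

Theorem 1 is the case $\Phi\equiv1$. Computing the first bit of $\Phi^{2^b}(0)$ is PSPACE-complete, so Theorem 2 also limits every other way of obtaining the algorithm's output.

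**Corollary 1.** *Suppose a polynomial-time algorithm is given a random member of $\mathcal I(\theta)$, with weights rounded to $2n$ bits. Suppose that for every unit instance $\theta$, with probability at least $3/4$, its answer agrees with the output of Algorithm 1 on at least 60% of the nodes. Then $\mathrm{PSPACE}=\mathrm{BPP}$.*

The construction has two kinds of parts.

- A *controller* runs for polynomially many steps of its own. It is built from large bundles of edges, so the noise averages out.
- Several *coprocessors* run for much longer. They spend very little energy per step, so their noise has to be cancelled.

The controller changes the cost of a coprocessor node by switching pendant nodes to or from one of that node's labels. It learns about the noise only by watching which label the node then takes. Section 5 shows that this is enough. Appendix A explains how to program with expansion moves, and Appendix B assembles the proofs of Theorem 2 and Corollary 1.

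## 5 How can an instance cancel its own noise?

Let $P$ be a large integer and $K$ a large absolute constant, fixed in Appendix B. Set
$$N=P^{100},\qquad g=\lceil K\log_2P\rceil,\qquad D=2^g,\qquad M=D^4 .$$
In this section, constants hidden by $O(\cdot)$ do not depend on $K$. The only expensive computation we need is the following.

**Lemma 1.** *Let $500\le p\le P$. A deterministic Turing machine, given integers $a_1,\dots,a_N\in[0,2^p]$, finds a nonzero $z\in\{-1,0,1\}^N$ with $\sum_i z_ia_i=0$. It uses time $2^{p/30}P^{O(1)}$ and space $P^{O(1)}$.*

*Proof.* Let $s=\lceil p/50\rceil\ge10$, and use only the first $s^{100}$ numbers. Given $s$ integers in $[0,X]$, two of their $2^s$ subset sums differ by at most $sX/(2^s-1)\le2^{-s/2-1}X$. So some nonzero $\{-1,0,1\}$-combination lies in $[0,2^{-s/2-1}X]$, and trying all $3^s$ combinations finds one.

Split the numbers into groups of $s$, and replace each group by such a combination. After 100 rounds, one nonnegative integer remains, and it is at most $2^{p-50s-100}<1$. The groups are disjoint, so its coefficient vector is nonzero and has entries in $\{-1,0,1\}$. ∎

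We write $\mathrm{Zero}_p(a)$ for the output of this machine.

A *bank* is a set of items with hidden weights, together with a hidden threshold $T$. It has two kinds of items.

- *Fine* items have independent uniform weights in $[1,2]$. Let $A$ be twice their number.
- For a known $R\le2^P$ and each power of two $1\le 2^i\le R$, there are four *coarse* items with weights in $[2^i,2^{i+1}]$.

We assume $A\le T\le R$. A *query* names a set $S$ of items and returns the sign of
$$t(S)=w(S)-T .$$
We assume that $t(S)$ is never zero.

**Theorem 3.** *There is a layout of polynomially many fine items, and an event on their weights of probability at least $1-e^{-D}$, on which the following holds for all thresholds and coarse weights. There are polynomial-size data structures, called level-$p$ tables for $g\le p\le P$, such that a level-$g$ table is known in advance and:*

*(a) Given a level-$p$ table and $\tau\in[0,1/4]$, one can find $S$ with*
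$$|t(S)-\tau|\le O(1/D)\,(\tau+2^{-p}).$$

*(b) Given a level-$p$ table with $p<P$, one can produce a list of inputs to $\mathrm{Zero}_p$ whose answers extend it to a level-$(p+1)$ table.*

*Both procedures are deterministic, use time polynomial in $P$, and access the bank only through queries.*

*Proof.* The fine items consist of a *unit* item of weight $v$, a set of $M$ spare items, and a constant number of *registers*. For each level $p\in[g,P]$, a register has two families of $M$ blocks. Each block has $N$ items.

A *switch* is a block together with a nonzero vector $z\in\{-1,0,1\}^N$. At rest, it puts into $S$ its items with $z_i=-1$. When thrown, it puts in those with $z_i=1$ instead. Throwing it adds its *value* $\sum_iz_iw_i$ to $t$. Define
$$\varepsilon_p=2^{-p}/D,\qquad \rho_g=16,\qquad \rho_p=2^{-p}\quad(p>g).$$
A family of level $p$ is *dense* if every open interval of length $\varepsilon_p$ inside $[-\rho_p,\rho_p]$ contains the value of one of its switches.

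A level-$p$ table assigns a vector to each block of level at most $p$, in such a way that all these families are dense. It does not record the values of the switches. Fix such a table, leave the blocks of higher levels out of $S$, and write $\delta=2\varepsilon_p$.

**Step 1: balancing.** Suppose a register is at rest and $|t|\le15$. We can reach $0<t\le\delta$ by changing only that register.

We treat the levels $i=g,\dots,p$ in order, and start each one with $|t|\le\rho_i-\varepsilon_i$. Let $\mathcal F,\mathcal F'$ be the two families of level $i$, and identify switches with their values. Among the $a\in\mathcal F$ with $t+a>0$, throw one that minimizes
$$\#\{a'\in\mathcal F':t+a+a'>0\}.$$
These counts can be found by queries.

By density, some $a^*\in\mathcal F$ has $0<t+a^*<\varepsilon_i$, and some $a'\in\mathcal F'$ lies in $(-2\varepsilon_i,-\varepsilon_i)$. If $t+a>2\varepsilon_i$, then everything counted for $a^*$ is counted for $a$, while $a'$ is counted only for $a$. So the chosen switch leaves $0<t\le2\varepsilon_i$. Since $2\varepsilon_i\le\rho_{i+1}-\varepsilon_{i+1}$, we can continue to the next level.

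**Step 2: arithmetic.** Put all switches at rest and leave out all other items, so that $t<0$. Go through the coarse items from the largest size to the smallest, and keep each one for which $t$ stays negative.

After size $2^i$ we have $|t|\le2^{i+1}$. Indeed, $|t|\le2^{i+2}$ beforehand, so one of the four items of that size is rejected. We thus end with $|t|\le2$. Now balance one register to get $t=t_0\in(0,\delta]$. Keep that register and the coarse items fixed from here on.

A *toggle* is an unused fine item, a switch, or a remembered setting of another register. Its value is the change it makes to $t$. The values of disjoint toggles add, and a query gives the sign of their sum whenever that sum exceeds $\delta$ in magnitude.

Apply toggles of total value $y$ with $|y|\le14$, and balance a free register. Its new setting is a toggle of value within $\delta$ of $-y$. With a constant number of registers we can therefore negate, copy, add and double values in this range. Each operation has error $O(\delta)$.

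**Step 3: measuring.** Given a toggle of value $x$ with $|x|\le4$, we can estimate $x/v$ to within $O(\delta)$.

Start with $y=x$. In each round, first replace $y$ by $y-\mathrm{sign}(y)\,v$ four times. This gives $|y|\le v+O(\delta)$, even if a sign is misread near zero. Then double $y$. After $j$ rounds,
$$|y|\le4v\qquad\text{and}\qquad y=2^jx-m_jv\pm O(2^j\delta)$$
for a known integer $m_j$. Once $2^j\ge1/\delta$, the estimate $m_j/2^j$ has the claimed accuracy.

**Step 4: proof of (a).** Our event will require that the lightest spare item has weight at most $1+1/D$. Measuring all spare items then determines $v$ up to relative error $O(1/D)$.

Reserve a register that is not used for arithmetic. For each of its switches, of value $x$, test the signs of $x+v$ and $x-v$. This lets us keep every switch with $|x|\le1/2$ and discard every switch with $|x|>3$. By Step 3, we learn the value of each kept switch to within $O(|x|/D+\delta)$.

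Let $i\le p$ be the largest level with $\tau\le\rho_i/2$. Some switch has value within $\varepsilon_i$ of $\tau$. Either $i=p$, or $\tau>2^{-i-2}$ and hence $\varepsilon_i<4\tau/D$. Throwing the switch whose estimate is closest to $\tau$ therefore gives $|t-\tau|=O(\tau/D+\delta)$.

**Step 5: proof of (b).** Consider a block of level $p+1$ with weights $w_1,\dots,w_N$. Write
$$2^{p-1}w_i/v=a_i+f_i,\qquad a_i\in\mathbb Z,\quad|f_i|\le\tfrac12 .$$
Let $h=\frac12-\frac1{8N}$. Call the block *good* if, for every $i$, we have $|f_i|\le h$ and the whole interval $[a_i-\frac12,a_i+\frac12]$ lies in $[2^{p-1}/v,\,2^p/v]$. The *ideal switch* of a good block has the vector $z=\mathrm{Zero}_p(a)$.

The procedure measures each $w_i/v$, multiplies by $2^{p-1}$, and rounds to the nearest integer in $[0,2^p]$. The error before rounding is $O(1/D)$, which is less than $1/(8N)$ for large $K$. So the procedure recovers $a$ exactly on every good block.

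Our event will require that the ideal switches alone make each family dense. Whatever vectors the other blocks receive, the result is then a level-$(p+1)$ table.

**Step 6: probability.** Condition on $v$, so that the blocks are independent. An item fails the test for goodness with probability at most $1/(4N)+2^{3-p}\le1/(2N)$. Hence a block is good with probability at least $1/2$.

Condition further on goodness and on $a$. Then $z$ is fixed, and the $f_i$ are independent and uniform on $[-h,h]$. Since $\sum_i z_ia_i=0$, the ideal switch has value $v2^{1-p}\sum_iz_if_i$.

Remove one nonzero term from $\sum_iz_if_i$. What remains is symmetric and unimodal on $[-Nh,Nh]$, so it lies in $[0,h]$ with probability at least $1/(2N)$. The same holds for $[-h,0]$. Adding the term back shows that the full sum has density at least $1/(2N)$ throughout $[-h,h]$.

Because $v2^{1-p}h\ge\rho_{p+1}$, the value has density at least $2^p/(8N)$ on $[-\rho_{p+1},\rho_{p+1}]$. Thus each block is good and lands in a given subinterval of length $\varepsilon_{p+1}/2$ with probability at least $1/(64ND)\ge D^{-2}$.

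At level $g$, use a fixed vector with 32 entries equal to $1$ and 32 entries equal to $-1$. Its value has density $\Omega(1)$ on $[-16,16]$. So it lands in a given subinterval of length $\varepsilon_g/2$ with probability $\Omega(D^{-2})$.

Cut the range of each family into subintervals of these lengths. A family that hits all of its subintervals is dense. There are $O(PD^2)$ subintervals in total, and each is missed with probability $e^{-\Omega(D^2)}$. The condition on the spare items fails with probability at most $e^{-M/D}$. A union bound completes the proof. ∎

## 6 Conclusion

Random noise does not guarantee that $\alpha$-expansion converges quickly. This remains so when the noise is as large as the weights, the degree and number of labels are bounded, and the start is fixed. An explanation of the algorithm's speed must use further properties of real instances, just as Lang et al. (2021) needed such properties to explain its accuracy.

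The result has limits. The constant $c$ is very small, the graphs are not grids, and the noise must have $n^{\Omega(1)}$ bits, as any such lower bound requires. We do not know whether the theorem holds on planar grids or with three labels.

The result also concerns running to convergence. A variant that accepts only improvements larger than $\eta$, in the spirit of Orlin et al. (2004), makes $O(n/\eta)$ moves on our instances. By the inequality in Appendix A.1 of Lang et al. (2021), its output is within an additive $k\eta$ of optimal for a perturbed instance.

## Appendix A: Programming with expansion moves

### A.1 Conflict systems

In a *conflict system*, each node has two distinct labels, called on and off. We write $u[\alpha/\beta]$ for a node with on label $\alpha$ and off label $\beta$. Each node earns a reward while it is on.

A *conflict* forbids a node $u$ from having label $\alpha$ while another node $u'$ has label $\gamma$, where **$\alpha\ne\gamma$**. The phrase "$u$ requires $u'$ on" means that $u$ on conflicts with $u'$ off, and similarly for "requires $u'$ off". A labeling is *feasible* if it respects all conflicts. An *$\alpha$-transition* is an $\alpha$-expansion, possibly trivial, from one feasible labeling to another.

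We *wire* a system as follows. For each conflict, add a new node with labels $\alpha$ and $\gamma$, called a *link*, and join it to $u$ and $u'$ by Potts edges. The edge at $u$ is *violated* if $u$ has label $\alpha$ and the link does not. The edge at $u'$ is treated in the same way with $\gamma$. Either label of a link may be called on.

**Lemma 2.** *Restrict each node of a wired system to its two labels.*

*(i) Up to a constant, the energy is*
$$\sum_eJ_e\,\mathbb I[e\text{ violated}]+\sum_uh_u\,\mathbb I[u\text{ on}].$$
*Here $J_e\in\{w_e,2w_e\}$, and $h_u$ is the difference of the two node costs of $u$ plus a $\{-1,0,1\}$-combination of the weights at $u$.*

*(ii) A labeling without violations restricts to a feasible labeling. Every $\alpha$-transition from that restriction extends to an $\alpha$-expansion without violations.*

*Proof.* Let $X$ and $Y$ indicate that $u$ and the link have label $\alpha$. If they share only this label, their edge costs $w-wX+wX(1-Y)$. If they share both labels, it costs $w(Y-X)+2wX(1-Y)$. This proves (i).

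A link cannot have both of its labels, which gives feasibility. To extend an $\alpha$-transition, move a link to $\alpha$ whenever the endpoint on its $\alpha$ side has just moved to $\alpha$. The link's other edge is not violated, because the new labeling is feasible. ∎

### A.2 Machines

**Sequencers.** Take labels $\lambda_0,\dots,\lambda_r$ such that consecutive labels differ and $\lambda_0$ occurs only once. Put $\lambda_{r+1}=\lambda_0$. A *sequencer* has *tokens* $q_i[\lambda_i/\lambda_{i+1}]$ for $0\le i\le r$, and *marks* $m_i[\lambda_i/\lambda_0]$ for $1\le i\le r$. Whenever the indices exist:

- $m_{i+1}$ requires $m_i$ on;
- $q_i$ requires $m_i$ on and $m_{i+1}$ off.

If $q_i$ is on, then the nodes that are on are exactly $q_i,m_1,\dots,m_i$. We call this *state $i$*, and we call state $r$ *final*.

State $i$ can be left only by a $\lambda_{i+1}$-transition. Such a transition either turns off all tokens or leads to state $i+1$ modulo $r+1$. Indeed, for $i<r$ no mark can turn off and $m_{i+2}$ cannot turn on. For $i=r$, the only token that can turn on is $q_0$.

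**Programs.** A program is a list of instructions of the forms
$$\text{if }\Gamma\text{ then }y\leftarrow1,\qquad\text{if }\Gamma\text{ then }y\leftarrow0,\qquad\text{wait until }\Gamma .$$
The guard $\Gamma$ is a possibly empty conjunction of conditions on memory bits and on *external* nodes. An external node has two labels, both different from those of the sequencers. The guard of a wait mentions only external nodes. Any Boolean circuit can be written as a program.

A program is driven by a sequencer $Q_0$ with labels $5,\ 1,2,3,4,\ 1,2,3,4,\dots$. Each instruction owns four consecutive states, with labels $1,2,3,4$. The other nodes are as follows.

- A memory bit $y$ has nodes $y[2/3]$ and $\bar y[4/1]$, which may not both be on. Its value is 1 when $y$ is on and 0 when $\bar y$ is on.
- "If $\Gamma$ then $y\leftarrow1$" has a *command* node $d[1/2]$. It requires the instruction's first token on, $\bar y$ off, and $\Gamma$. A condition on a bit $x$ is imposed on the node $x$.
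- "If $\Gamma$ then $y\leftarrow0$" has a command node $d[3/4]$. It requires the instruction's third token on, $y$ off, and $\Gamma$. A condition on a bit $x$ is imposed on the node $\bar x$.
- For "wait until $\Gamma$", the instruction's first token requires $\Gamma$.
- A bit $y$ may have an *output* node $o[\alpha/3]$, where $\alpha$ is a label of external nodes. It requires $y$ on.

**Repetition.** A *machine of depth $b$* has further sequencers $Q_1,\dots,Q_b$. Let $\sigma_\ell$ be 5 for even $\ell$ and 6 for odd $\ell$. For $\ell\ge1$, the labels of $Q_\ell$ are
$$\sigma_\ell,\ 1,\ \sigma_{\ell-1},\ 1,\ \sigma_{\ell-1},\ 1 .$$
Its tokens $q_2$ and $q_4$ require the token $q_0$ of $Q_{\ell-1}$ on. In every conflict defined above, the two labels differ.

In a *start configuration*, $Q_b$ is in state 0 and the other sequencers are final. Every bit has a value, and all commands and outputs are off.

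**Rewards.** Arrange the nodes in tiers. From lowest to highest, these are the outputs, the memory nodes, the commands, and the tokens of $Q_0,Q_1,\dots,Q_b$. Marks and external nodes earn nothing.

The *base* of a tier is $B=2(1+B')$, where $B'$ is the total reward of all lower tiers. Token $q_i$ earns $(i+1)B$, and each node in the first three tiers earns $B$. Each $Q_\ell$ with $\ell\ge1$ multiplies the base by 43. So the total reward is $43^b$ times a polynomial in the size of the program.

Call an $\alpha$-transition *accurate* if it maximizes the total reward up to an additive $1/2$, after each positive reward has been changed by at most one eighth of its base.

**Lemma 3.** *Apply accurate transitions in sweeps, beginning from a start configuration. Assume that the external nodes read by an assignment do not change while it is executed.*

*(i) The machine executes its program $2^b$ times. All sequencers are final when it has finished, and not before.*

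*(ii) Each sequencer advances by at most one state per step. Until the end, some sequencer advances in every sweep, unless the program is waiting on a false guard.*

*(iii) An output is off while its bit is 0. While its bit is 1, it turns on at the next step with its on label and stays on.*

*(iv) If transitions are restricted to keep the token $q_0$ of $Q_b$ on, and possibly to keep other nodes fixed, then the start configuration does not change.*

*Proof.* Compare two transitions that agree above some tier. Suppose that in this tier the first has a later token on, or a strictly larger set of nodes on. Its reward is then higher by at least
$$\tfrac34B-\tfrac98B'>\tfrac12 .$$
So an accurate transition makes the best feasible choice in each tier, from the top down.

*Sequencers.* If the new state of $Q_{\ell+1}$ is 2 or 4, then $Q_\ell$ must be in state 0. Otherwise $Q_\ell$ can stay where it is, which is better than losing its token or wrapping around to state 0.

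In that case it advances from a state $i<r$ exactly when the step has label $\lambda_{i+1}$ and the extra requirements of $q_{i+1}$ can be met. For a wait, this means that the guard holds. For entering state 2 or 4 with $\ell\ge1$, it means that $Q_{\ell-1}$ is final or in state 0. A command never blocks an advance, because it has the same off label as its token. This also proves (iv), since no lower tier can improve while the sequencers are in their starting states.

When $Q_\ell$ leaves state 2 or 4, the step has label 1. So $Q_{\ell-1}$ advances from state 0 in the same step. Hence $Q_{\ell-1}$ is in state 0 only while $Q_\ell$ is in state 2 or 4, and each entry into these states restarts $Q_{\ell-1}$ from its final state. Each pass of $Q_\ell$ therefore starts exactly two passes of $Q_{\ell-1}$.

For progress, take the lowest sequencer that is not final. If it is held in state 0, the sequencer above it can advance. Otherwise it can advance itself, unless it is at a wait with a false guard. This proves (ii), and shows that $Q_0$ makes $2^b$ passes.

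*Instructions.* The nodes in the guard of a command cannot move to the command's on label. So the command turns on together with its token exactly when the guard holds.

A command for $y\leftarrow1$ forces $\bar y$ off, and holds it off until the next step with label 2. In that step the token advances and $y$ turns on, if it was not already on. A command for $y\leftarrow0$ forces $y$ and its output off, and $\bar y$ turns on in the next step with label 4.

A memory node never turns off unless it is forced, since its partner cannot turn on in the same step. Thus each instruction has its intended effect, and every bit has a value when the next instruction begins. Finally, outputs turn on whenever they can and turn off only when forced. This proves (i) and (iii). ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

We first build a *network* whose nodes each have two labels and whose connections are *bundles* of parallel edges. Sections B.3 and B.4 turn it into a unit instance that starts from the constant labeling. Let $P=12(b+|\Phi|)$, increased to a large constant if necessary.

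### B.1 The network

**Coprocessors.** For $g\le p<P$, let $H_p$ be a machine of depth $\lfloor p/12\rfloor$. Its program performs one step of the Turing machine of Lemma 1 on a configuration held in memory, and leaves halting configurations unchanged. Let $H_P$ be a machine of depth $b$ whose program applies $\Phi$ to a stored string.

Wire these machines with single edges, and count their links among the coprocessor nodes. There is a bound $Y=P^{O(1)}$, independent of $K$, such that $H_p$ has at most $Y$ nodes and total reward at most $Y\cdot43^{p/12}\le Y2^{p/2}$.

Let $\kappa=O(1/D)$ be the error factor in Theorem 3(a). Choose $K$ large enough for Section 5, and so that for all $p\ge g$,
$$2^{\lfloor p/12\rfloor}\ge\text{the running time in Lemma 1},\qquad Y2^{-p/2}\le\tfrac14,\qquad\kappa\le\tfrac1{16Y}.\tag{1}$$
The first inequality is possible because $1/30<1/12$. It says that $p$ bits of precision buy enough time to obtain the next bit.

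**Controller.** The controller is a machine of depth 0 on new labels $1',\dots,5'$. Its external nodes are the coprocessor nodes. A link between the controller and a coprocessor is called a *read link*.

Let $\nu$ be an integer, fixed in Section B.4, that will bound the noise. Each coprocessor node $u$ receives a bank with $R=3\nu$, and two *clamps*. Every item and every clamp is an output of the controller, has its own memory bit, and is joined to $u$ by a bundle.

- An item has the same on label as $u$. Its bundle has one edge if it is fine, and $2^i$ edges if it is coarse of size $2^i$.
- The on labels of the two clamps are the two labels of $u$. Each clamp has a bundle of $100\nu$ edges.

A *pause* consists of 20 instructions with empty guards that assign a scratch bit. It takes at least 80 steps, so it contains at least three complete sweeps. The controller has two subroutines.

*Query$(u,S)$.* Clamp every coprocessor node except $u$. Clamp each neighbor of $u$ to a label for which their common edge cannot be violated. Set the bank of $u$ to $S$, pause, and read the label of $u$.

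*Run$(p,\text{input})$.*

1. For each node $u$ of $H_p$, with reward $r_u$, use Theorem 3(a) at level $p$ to find a set $S_u$ for the target $2^{-p}r_u$. Links have reward 0.
2. Clamp $H_p$ to a start configuration that holds the input and has no violations. Set each bank to $S_u$, and pause.
3. Release the clamps of $H_p$, leaving the token $q_0$ of the top sequencer for last.
4. Wait until all sequencers of $H_p$ are final, and read its memory.

The main program treats $p=g,\dots,P-1$ in turn. It applies Theorem 3(b) to every bank, and evaluates $\mathrm{Zero}_p$ by calls to Run$(p,\cdot)$. It then calls Run$(P,0)$ and copies the first bit of the result to a bit $y^*$, which is initially 0.

Apart from the queries and the runs, this is a deterministic polynomial-time computation. After padding, the order of the calls is fixed in advance. So it can be written as a program of polynomial length.

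Let $Z\ge P^2$ be a polynomial in $P$ that bounds the numbers of nodes and bundles, the number $A$, and the controller's total reward. The size of the controller depends on $\nu$ only through $\log\nu$. Hence one such $Z$ works for all $\nu$ with $Z\le\nu\le2^P/3$.

**Weights and costs.** Put $\Lambda=500Z\nu$. Wire the controller, including the read links, with bundles of $2Z\Lambda$ edges. Apply Lemma 2(i) to the wiring of the controller and the coprocessors together. Choose nonnegative integer node costs so that the mean of each $h_u$ is within 1 of the following target.

| Node | Target for $h_u$ |
|---|---|
| Controller node with reward $r_u$ | $-\Lambda r_u$ |
| Read link, whose coprocessor label we call on | $-2\nu$ |
| Any other controller link | $0$ |
| Coprocessor node | $2\nu$ |

The bank of a coprocessor node $u$ has threshold $T=h_u$. If its set of active items is $S$, then turning $u$ on earns $t_u(S)=w(S)-h_u$, apart from violations and clamps.

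Let $x^\circ$ be a labeling without violations in which all machines are in start configurations with zero memory.

### B.2 The run of the network

Assume the following events, whose probability is bounded in Section B.4.

- **(E1)** Every bank satisfies the event of Theorem 3, and no $t_u(S)$ is zero.
- **(E2)** Every $h_u$ is within $\nu$ of its target.

In particular, all thresholds lie in $[\nu,3\nu]\subseteq[A,R]$. We follow a run from $x^\circ$.

**The controller follows its program.** Apart from the controller's rewards and violations, the energy varies by at most $250Z\nu=\Lambda/2$. A violation in the controller's wiring costs at least $2Z\Lambda$, so an optimal expansion never creates one. By Lemma 2(ii), each step is an accurate transition of the controller. Lemma 3 therefore applies to it.

**Reading does not disturb a coprocessor.** Consider a step with a coprocessor label $\alpha$. A read link with on label $\alpha$ strictly prefers that label, by (E2). So it takes that label unless its controller node is on.

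If the controller node is on, it holds the coprocessor node at its current label. This happens only during a read, or just after a wait has succeeded. Subject to these holds, any $\alpha$-expansion of the coprocessor can be substituted into the step without violating an edge of a read link. So the coprocessor makes an optimal $\alpha$-expansion of
$$\sum_eJ_e\,\mathbb I[e\text{ violated}]-\sum_ut_u(S_u)\,\mathbb I[u\text{ on}]+\text{clamp terms},\tag{2}$$
where the items and clamps have their states at the end of the step.

**Queries are correct.** A clamp has weight at least $100\nu$. The other terms of (2) at its node total at most $56\nu$: the coarse items give $48\nu$, the fine items $\nu$, the threshold $3\nu$, and the wiring $4\nu$.

In the first complete sweep of the pause, the outputs turn on. By the end of the second, every clamped node has its prescribed label. By the end of the third, $u$ is on exactly when $t_u(S)>0$. It keeps that label while it is read.

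**Runs are correct.** Suppose every bank of $H_p$ has a level-$p$ table. Theorem 3(a) gives
$$|2^pt_u(S_u)-r_u|\le\kappa r_u+\kappa .$$
By (1), we have $\sum_u|t_u(S_u)|<1\le J_e$. So once the start configuration is loaded, no optimal expansion creates a violation.

Also by (1), each $\kappa r_u$ is at most one eighth of the base of $u$, and the errors $\kappa$ sum to less than $1/2$. By Lemma 2(ii), each step is an accurate transition of $H_p$ among those that fix the clamped or held nodes.

By Lemma 3(iv), the start configuration is preserved until the last clamp is released. By Lemma 3(i), the machine then performs all of its iterations and comes to rest. Only then does the controller's wait succeed. For $p<P$, the first inequality in (1) shows that the memory now holds the value of $\mathrm{Zero}_p$.

**The induction.** Every bank starts with a level-$g$ table. If all banks have level-$p$ tables, then Run$(p,\cdot)$ is correct, and Theorem 3(b) gives all banks level-$(p+1)$ tables. Hence Run$(P,0)$ is correct.

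That call takes at least $2^b$ moves and computes $\Phi^{2^b}(0)$. The node $y^*$ is off until the call ends. It then turns on, and stays on, exactly when the first bit of the result is 1. By Lemma 3(ii), every sweep contains a move until the controller finishes, so Algorithm 1 does not stop earlier. We take "yes" $=2'$ and "no" $=3'$.

### B.3 Starting from the constant labeling

The network uses 11 labels. We add the labels $0$ and $*$, and now allow every node all 13 labels. We also assume:

- **(E3)** At each node, including those added below, the total node noise for any two labels differs by at most $\nu$.

Let $F=Z^{O(1)}\nu$ be an integer that exceeds the network's largest possible total weight, plus its total node cost before noise, plus $10Z\nu$. Put $F_1=100ZF$ and $F_2=100F_1$.

Add a *gate* node. For each of the 11 network labels $\beta$, add a *flag* $f_\beta$ and a *hub* $e_\beta$. For a network node $u$, let $\beta_u$ be its label other than $x^\circ(u)$. Add the following costs and bundles. Every label not listed for a node costs $100F_2$ there, and is never taken.

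| Node | Added costs | Added bundle |
|---|---|---|
| Flag $f_\beta$ | $3F_2$ for $0$; none for $\beta$ | $F_2$ edges to the gate |
| Gate | $F_2/2$ for $0$; none for $*$ | |
| Hub $e_\beta$ | $F_1/2$ for $0$; none for $\beta$ | $F_1$ edges to the gate |
| Network node $u$ | $9F$ for $0$; $6F$ for $\beta_u$; none for $x^\circ(u)$ | $4F$ edges to $e_{\beta_u}$ |

The last bundle has mean weight $6F$. We include its deviation from this mean in $h_u$, and we add to (E3) the requirement that this deviation is at most $\nu$.

Each of the following claims follows by changing the choice of a single node in an optimal expansion.

- The flag $f_\beta$ takes label $\beta$ at the first step with that label.
- The gate takes label $*$ at the first such step after all flags have moved.
- The hub $e_\beta$ takes label $\beta$ at the first such step after the gate has moved.
- None of these nodes returns to label $0$.

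While the hubs have label 0, the added terms charge a network node about $3F$ more for label 0, and $6F$ more for $\beta_u$, than for $x^\circ(u)$. These gaps exceed all its other terms. So it moves to $x^\circ(u)$ at the first opportunity and stays there. When the gate moves, every network label has been treated, so the network has the labeling $x^\circ$.

In every later step with label $\beta$, the hub $e_\beta$ ends with label $\beta$. Its bundles then cancel the added costs $6F$, up to the deviations included in $h_u$. Label 0 remains too expensive for network nodes. The network therefore runs exactly as in Section B.2.

### B.4 Passing to a unit instance

Lubotzky et al. (1988) construct simple 18-regular graphs whose second eigenvalue is at most $2\sqrt{17}$. They can be built in polynomial time, with sizes within a constant factor of any large target. In such a graph, every nonempty set $X$ containing at most half of the vertices has at least
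$$\tfrac12(18-2\sqrt{17})\,|X|>4|X|$$
outgoing edges (Hoory et al., 2006).

Replace each node by such a graph, which we call its *cluster*. Replace each bundle by that many unit edges between the two clusters, using every vertex for at most one such edge. Replace a node cost $j$ by a cost of 1 on $j$ vertices of the cluster. Finally, enlarge the cluster $U$ of $y^*$ so that it holds 99% of all vertices.

The result is a unit instance of maximum degree 19. Every cluster has at most $Z^{c_1}\nu$ vertices, for an absolute constant $c_1$.

Clusters stay monochromatic throughout the run. Suppose an expansion splits one, and let $X$ be the smaller part. Giving $X$ the label of the larger part is still an expansion. It saves more than $4|X|$ inside the cluster. It adds at most $2|X|$ in node costs and $2|X|$ on other edges. So the splitting expansion was not optimal. Runs on the unit instance are therefore runs on the network of Section B.3.

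It remains to choose $\nu$. Each quantity in (E2) and (E3) is a sum of $O(Z^{c_1}\nu)$ independent bounded terms. By Hoeffding's inequality, it deviates from its mean by more than $\nu-1$ with probability at most $2e^{-\Omega(\nu/Z^{c_1})}$.

Take $\nu=Z^{c_1+1}$. There are $O(Z)$ such quantities and at most $PY$ banks. Almost surely, no $t_u(S)$ is zero. So (E1)–(E3) hold with probability at least $1-2^{-b}$. The instance has size polynomial in $P$, and this proves Theorem 2. ∎

### B.5 Proof of Corollary 1

Use no node noise, and round the weights to $2n$ bits. This changes every $t_u(S)$ by $O(n2^{-2n})$.

For nonempty $S$, the variable $t_u(S)$ has density at most 1. For empty $S$, it is at most $-\nu$ under (E2). There are at most $n2^n$ pairs $(u,S)$. So with probability $1-O(n^22^{-n})$, rounding changes the answer to no query.

In that case the controller chooses the same sets as before. The programmed rewards change by less than $\kappa2^{-P}$, which the margins in Sections B.2 and B.3 absorb. The conclusion of Theorem 2 therefore still holds with probability $1-o(1)$ as $b\to\infty$.

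Any labeling that agrees with the output on 60% of the nodes has the label of $U$ as its majority label. This reveals the first bit of $\Phi^{2^b}(0)$. The assumed algorithm thus decides a PSPACE-complete problem with bounded error in polynomial time. ∎
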